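\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Sharp guarantees against coalitions in symmetric contests, with an application to the Showcase Showdown game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ players chooses a score distribution from a common set, the scores are drawn independently, and the highest one wins. If the set is finite, or totally bounded in the Kolmogorov distance, we prove that the winning probability a player can secure against a coalition of all the others is at least $1/B_{n-1}$, where $B_0=0$ and $B_{k+1}=1+\sqrt{1+B_k^2}$. This bound is best possible for every $n$. It exceeds $10/11$ of the fair share $1/n$, and is asymptotic to that share. We also determine the most that a coalition of any given size can win against a symmetric Nash equilibrium, and the worst-case guarantee, over all wheels, in the no-information Showcase Showdown with unlimited spins and an external payer.
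\end{abstract}

\section{Introduction}

In the Showcase Showdown, from the television programme ``The Price is Right'', contestants add up the results of spinning a wheel. Each decides when to stop, a total above $1$ counts as $0$, and the highest score wins. When nobody sees the results of the others, all $n$ contestants face the same problem, so each has a natural claim to a winning probability of $1/n$. A symmetric Nash equilibrium protects that claim against one deviating rival. How much of it can a contestant keep if all the rivals act together?

Coe and Butterworth \cite{Coe} and Tenorio and Cason \cite{Tenorio} analyzed the televised game. Mazalov and Ivashko \cite{Mazalov} found the equilibrium of a continuous $n$-player version without information.

Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz \cite{Bayon} computed equilibria of three no-information variants with unlimited uniform spins. They conjectured that, in the constant-sum variants, the equilibrium strategy guarantees the equilibrium payoff whatever the other players do. They also proposed the study of other wheels. Those two questions are the starting point of this paper.

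A contestant's strategy matters only through the law of his score. The game is therefore a \emph{distribution ranking game} in the sense of Alpern and Howard \cite{Alpern}. The best known game of this class is the General Lotto game, where every nonnegative score of mean at most $1$ is allowed. Its equilibria are studied by Bell and Cover \cite{Bell}, Myerson \cite{Myerson} and Liu et al.\ \cite{Liu}, and it is the driftless case of the gambling contest of Seel and Strack \cite{Seel}. Barbieri, Malueg and Topolyan \cite{Barbieri} consider groups which compete through their best member, each member paying for his own effort. The subject of these works is the equilibria of particular contests.

For guarantees, the known results on symmetric games include strong negative ones. Castronova, Chen and Zumbrun \cite{Guts} show that a coalition defeats a single player in continuous Guts poker. Ge, Wang, Li and Jin \cite{Ge} show that an equal share cannot in general be secured, and they obtain it by requiring the rivals to use a common strategy with limited adaptivity. In fact, symmetry alone secures no fixed fraction of the share. Suppose that each of $n\geq3$ players names one of $K$ numbers, and the winner is drawn among those who named a most popular one. Then $n-1$ allies can hold the remaining player to $1/(nK)$.

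Our aim is to show that symmetric contests with independent scores behave very differently, and to find the exact worst case. The main contributions are the following.
\begin{itemize}
\item[(A)] If the set of available laws is finite, or totally bounded in the Kolmogorov distance, the security level of a player is at least
\[
\frac1{B_{n-1}}=\frac1n-\frac{\log n}{2n^2}+O(n^{-2}),\qquad B_0=0,\quad B_{k+1}=1+\sqrt{1+B_k^2}.
\]
The bound is attained for every $n$, and it always exceeds $10/(11n)$ (Theorem \ref{thm:main}). It is also the exact security level in the General Lotto game (Corollary \ref{cor:lotto}).
\item[(B)] For each coalition size, we compute the largest probability, over all contests, with which a coalition can win against players who keep to a symmetric Nash equilibrium (Theorem \ref{thm:nash}). Every symmetric equilibrium strategy guarantees at least $0.83/n$, and at least $(1-o(1))/n$ uniformly over contests.
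\item[(C)] For Showcase Showdown with unlimited spins and an external payer, we find the infimum of the security level over all wheels. In the zero-sum variant the infimum is negative for every $n\geq3$, and we find its asymptotics (Theorem \ref{thm:wheel}). Thus the guarantee conjectured in \cite{Bayon} for the uniform wheel does not extend to all wheels, but it holds for all of them up to an error of order $n^{-2}\log n$.
\end{itemize}

All three rest on an exact recursion for the largest expected value of a monotone function of the maximum of independent variables with bounded means (Proposition \ref{prop:max}). For powers of the maximum of identically distributed variables, the sharp bound is due to Papadatos \cite{Papadatos}. A coalition, however, profits from giving its members different laws. Our proof begins with the classical reduction to two-point laws, as in Hoeffding \cite{Hoeffding} and Samuels \cite{Samuels}, and continues with an exchange identity.

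Section 2 describes the games and Section 3 proves the recursion. Sections 4, 5 and 6 contain (A), (B) and (C), respectively. Section 7 lists some open problems.

\section{The games}

A \emph{contest} is a nonempty convex set $\F$ of probability laws on $[0,\infty)$. We identify a law with its distribution function. Convexity means that players may randomize. The contest is \emph{finite} if it is the convex hull of finitely many laws.

There are $n\geq2$ players, and we write $m=n-1$ throughout. They simultaneously choose laws in $\F$, and their scores are drawn independently from those laws. We consider two rules.
\begin{enumerate}
\item \textsc{Game A} (\emph{constant-sum}). The highest score wins, and ties are broken uniformly at random.
\item \textsc{Game B} (\emph{forfeit}). The same, except that nobody wins if all the scores are $0$.
\end{enumerate}
Let $W(F;G_1,\dots,G_m)$ be the winning probability in Game A of a player who uses $F$ against $G_1,\dots,G_m$. His \emph{security level} is
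\[
s_n(\F)=\sup_{F\in\F}\ \inf_{G_1,\dots,G_m\in\F}W(F;G_1,\dots,G_m).
\]
We write $W^*$ and $s_n^*$ for the same quantities in Game B. The rivals choose after learning $F$, so the guarantee also holds if they select their laws using shared randomness. Since they may all copy $F$, we have $s_n(\F)\leq1/n$.

Some compactness is needed, because $s_n(\F)=0$ when $\F$ contains every law. We call $\F$ \emph{regular} if it is totally bounded for the Kolmogorov distance $d(F,G)=\sup_x|F(x)-G(x)|$.

In \emph{Showcase Showdown}, the spins are independent draws from a law on $(0,1]$, called the \emph{wheel}. A player spins at least once and follows any randomized stopping rule, possibly subject to a common limit on the number of spins. His score is his total if this is at most $1$, and $0$ otherwise. The attainable laws form a contest. With the names used in \cite{Bayon}:
\begin{itemize}
\item \textsc{Game II.1} (\emph{external payer}) is Game B for this contest.
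\item In \textsc{Game II.2} (\emph{zero-sum}), each loser pays $1/m$ to the winner, and nothing is paid if all the scores are $0$. Drawing a winner at random in that event would also give everybody an expected payoff of $0$. Hence the expected payoff is $(nW-1)/m$, and this variant is equivalent to Game A.
\end{itemize}

\begin{lem}\label{lem:regular}
Finite contests are regular, and so is Showcase Showdown with any wheel. In every contest, $W$ and $W^*$ are $1$-Lipschitz for $d$ in each argument.
\end{lem}

\begin{proof}
Suppose that there is a finite measure $\nu$ with $F\leq\nu$, as measures, for all $F\in\F$. Given $\varepsilon>0$, choose $0=t_0<\dots<t_J$ so that the intervals $(t_j,t_{j+1})$ and $(t_J,\infty)$ have $\nu$-measure at most $\varepsilon$. Then $d(F,G)\leq\varepsilon+\max_j|F(t_j)-G(t_j)|$ on $\F$, so $\F$ is regular.

For a finite contest, let $\nu$ be the sum of the generating laws. For Showcase Showdown, let $S_j$ be the sum of $j$ spins and take $\nu=\delta_0+\sum_{j\geq1}P(S_j\in\cdot\,,\ S_j\leq1)$. This measure is finite because $P(S_j\leq1)\leq e\,(\E e^{-S_1})^j$.

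In each argument, $W$ and $W^*$ are integrals of a monotone function $g$ with values in $[0,1]$. The sets $\{g>t\}$ are half-lines, whose probabilities under $F$ and $G$ differ by at most $d(F,G)$. Integrating over $t\in[0,1]$ gives the last claim.
\end{proof}

\begin{lem}\label{lem:ties}
Finitely many laws can be replaced by atomless laws on $[0,1]$ without changing any winning probability. In the new game, the highest score wins provided that it exceeds a constant $x_0$. In Game A, $x_0=0$. In Game B, a new score exceeds $x_0$ almost surely when the original one is positive, and only then.
\end{lem}

\begin{proof}
Let $L$ be the average of the laws, and put
\[
T(x,u)=L(x-)+u\,\bigl(L(x)-L(x-)\bigr).
\]
Replace each score $X$ by $T(X,U)$, where $U$ is an independent uniform variable on $[0,1]$. If $X$ has law $L$, then $T(X,U)$ is uniform. Hence it has a density whenever $X$ has one of the given laws. The map $T$ is nondecreasing for the lexicographic order, and ranking the pairs $(X,U)$ in that order breaks ties uniformly at random. For Game B, take $x_0=L(0)$.
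\end{proof}

\section{The maximum of independent scores}

For $0\leq a<1\leq b$, let $\tp ab$ be the law of mean $1$ carried by $\{a,b\}$. It gives mass $(1-a)/(b-a)$ to $b$, and $\tp a1=\delta_1$. We write $\mu\vee\mu'$ for the law of the maximum of independent variables with laws $\mu$ and $\mu'$.

\begin{lem}[Exchange identity]\label{lem:exchange}
Let $0\leq a<1\leq y\leq b$ and $\lambda=b(1-a)/(b-a)$. Then $\lambda\in[0,1]$ and
\[
\tp ab\vee\tp0y=\lambda\,\bigl(\tp0b\vee\tp ay\bigr)+(1-\lambda)\,\bigl(\tp0y\vee\tp ay\bigr).
\]
\end{lem}

\begin{proof}
We have $\lambda>0$ and $1-\lambda=a(b-1)/(b-a)\geq0$. If $y=b$, the three maxima have the same law. Otherwise, both sides are probability measures on the three points $a<y<b$. Both give mass $\lambda/b$ to $b$. The mass of the right-hand side at $a$ is
\[
\frac{y-1}{y-a}\left(\lambda\,\frac{b-1}b+(1-\lambda)\frac{y-1}y\right)
=\frac{y-1}{y-a}\cdot\frac{b-1}{b-a}\left(1-\frac ay\right)
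=\frac{b-1}{b-a}\cdot\frac{y-1}y,
\]
which is the mass of the left-hand side there.
\end{proof}

\begin{prop}\label{prop:max}
Let $K\geq1$ and let $\varphi:[0,K]\to\mathbb R$ be nondecreasing. Let $V_k$ be the supremum of $\E\,\varphi(\max(Y_1,\dots,Y_k))$ over independent variables $Y_i\in[0,K]$ with $\E Y_i\leq1$. Then, for $k\geq2$,
\begin{equation}\label{eq:rec}
V_k=\sup_{1\leq y\leq K}\left\{\frac{\varphi(y)}y+\Bigl(1-\frac1y\Bigr)V_{k-1}\right\}.
\end{equation}
\end{prop}

\begin{proof}
Call the right-hand side $R$. If one variable has law $\tp0y$ and $M$ is the maximum of the other $k-1$, then
\begin{equation}\label{eq:top}
\E\,\varphi(\max_iY_i)\geq\frac{\varphi(y)}y+\Bigl(1-\frac1y\Bigr)\E\,\varphi(M),
\end{equation}
with equality if $M\leq y$ almost surely. The inequality gives $V_k\geq R$, and the case of equality gives the following fact.
\begin{itemize}
\item[$(*)$] If one variable has law $\tp0y$ and all the others are at most $y$, then $\E\,\varphi(\max_iY_i)\leq R$.
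\end{itemize}

Now take arbitrary admissible $Y_1,\dots,Y_k$. Mixing a law with $\delta_K$ increases it stochastically, so we may assume that all the means equal $1$. Every law $\mu\neq\delta_1$ of mean $1$ is a mixture of two-point laws:
\[
\mu=\mu(\{1\})\,\delta_1+\frac1\kappa\iint_{a<1<b}(b-a)\,\tp ab\,\mu(da)\,\mu(db),
\qquad \kappa=\int(x-1)^+\mu(dx).
\]
The expectation is affine in each law. It is therefore enough to treat the case $Y_i\sim\tp{a_i}{b_i}$, with $K\geq b_1\geq b_2\geq\dots\geq b_k$.

If $a_i\leq a_j$ for some $j\neq i$, we may replace the law of $Y_i$ by $\tp0{b_i}$ without decreasing the expectation. Indeed, $Y_j\geq a_i$, so lowering the value $a_i$ to $0$ does not affect the maximum. Meanwhile the probability of the value $b_i$ does not decrease, since $(1-a_i)/(b_i-a_i)\leq1/b_i$.

$\bullet$ If $a_1\leq a_2$, we make this replacement for $Y_1$ and apply $(*)$.

$\bullet$ If $a_1>a_2$, we make it for $Y_2$. By Lemma \ref{lem:exchange}, the law of $\max(Y_1,Y_2)$ is then a mixture of
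\[
\tp0{b_1}\vee\tp{a_1}{b_2}\qquad\text{and}\qquad\tp0{b_2}\vee\tp{a_1}{b_2}.
\]
Since $Y_3,\dots,Y_k\leq b_2$, statement $(*)$ applies to both terms.
\end{proof}

\section{Security level against a coalition}

Let $(B_k)_{k\geq0}$ and $(B_k^*)_{k\geq0}$ be the sequences which start from $B_0=0$ and $B_0^*=1$ and both follow the recursion
\begin{equation}\label{eq:B}
B_k=1+\sqrt{1+B_{k-1}^2},\qquad\text{so that}\qquad B_k^2-B_{k-1}^2=2B_k.
\end{equation}
The numbers $B_k/2$ happen to be the coefficients of Nesterov's accelerated gradient method \cite{Nesterov}.

\begin{lem}\label{lem:B}
Both sequences are strictly increasing and equal $k+\frac12\log k+O(1)$. Moreover, $B_{n-1}<11n/10$ for all $n\geq2$.
\end{lem}

\begin{proof}
For either sequence,
\[
B_{k+1}-B_k=1+\frac1{B_k+\sqrt{1+B_k^2}}.
\]
This gives first $B_k\geq k$, and then $B_k=k+O(\log k)$. The increment is therefore $1+1/(2k)+O(k^{-2}\log k)$, and summing gives the expansion. For the first sequence, $B_1=2$, $B_2=3.2360\ldots$, $B_3=4.3870\ldots$ and $B_4=5.4995\ldots$. For $k\geq4$, the increment is less than $1+1/(2B_k)<11/10$.
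\end{proof}

In the next lemma, and in the two proofs that follow it, $B_k$ denotes the first sequence for Game A and the second one for Game B.

\begin{lem}\label{lem:phi}
Put $p_1=1$, $p_{k+1}=p_k(1-1/B_k)$, $v_0=0$ and $v_k=v_{k-1}+p_k$. Define
\[
\varphi(y)=\min_{1\leq k\leq m}(v_{k-1}+p_ky),\qquad y\geq0.
\]
Then $\varphi$ is increasing, $\varphi(0)=0$, $\varphi(B_m)>v_m$, and:
\begin{itemize}
\item[i)] $\displaystyle\int_{B_0}^{B_m}\varphi(y)\,dy=B_mv_m$.
\item[ii)] $\E\,\varphi(\max_iY_i)\leq v_m$ for all independent, bounded, nonnegative variables $Y_1,\dots,Y_m$ of mean at most $1$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\ell_k(y)=v_{k-1}+p_ky$. All the slopes are positive, and $\ell_{k+1}(y)-\ell_k(y)=p_k(1-y/B_k)$. Hence $\varphi=\ell_1$ on $[0,B_1]$, and $\varphi=\ell_k$ on $[B_{k-1},B_k]$ for $k\leq m$. In particular, $\varphi(B_m)=v_{m-1}+p_mB_m>v_m$. By \eqref{eq:B},
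\[
\int_{B_{k-1}}^{B_k}\varphi(y)\,dy=v_{k-1}(B_k-B_{k-1})+p_kB_k=B_kv_k-B_{k-1}v_{k-1},
\]
and i) follows by summation.

For ii), we use Proposition \ref{prop:max} with $K$ large enough. Since $\varphi\leq\ell_1$, we have $V_1\leq v_1$. If $V_{k-1}\leq v_{k-1}$ and $k\leq m$, then
\[
V_k\leq\sup_{y\geq1}\left\{\frac{v_{k-1}+p_ky}y+\Bigl(1-\frac1y\Bigr)v_{k-1}\right\}=v_k.\qedhere
\]
\end{proof}

We first let the coalition announce its randomized plan. The next result shows that, in Game A, one of the coalition's own laws is always a good reply.

\begin{prop}\label{prop:reply}
Let $\mathcal E$ be a finite set of laws, and let $\mathbf G$ be a random element of $\mathcal E^m$. Then
\[
\max_{F\in\mathcal E}\E\,W(F;\mathbf G)\geq\frac1{B_m}.
\]
If some law in $\mathcal E$ has no atom at $0$, then also $\max_{F\in\mathcal E}\E\,W^*(F;\mathbf G)\geq1/B_m^*$.
\end{prop}

\begin{proof}
Call the relevant maximum $c$, and apply Lemma \ref{lem:ties} to $\mathcal E$. Let $X_1,\dots,X_m$ be the scores of the coalition, which are independent given $\mathbf G$. Let $M$ be their maximum and let $H$ be its unconditional distribution function. Since $H$ is continuous, $U=H(M)$ is uniform on $[0,1]$.

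A player with score $x$ wins with probability $\psi(x)=H(x)\mathbf 1_{\{x>x_0\}}$. Therefore
\begin{equation}\label{eq:mean}
\int\psi\,dF\leq c\qquad\text{for all }F\in\mathcal E.
\end{equation}
Put $\beta=H(x_0)$, so that $\psi(M)=U\mathbf 1_{\{U>\beta\}}$ almost surely. In Game A, $\beta=0$. In Game B, some law of $\mathcal E$ is carried by $(x_0,1]$, and \eqref{eq:mean} gives $\beta\leq c$. In both games, then, $\beta\leq B_0c$. Also $c>0$: otherwise $\beta=0$, and \eqref{eq:mean} would give $U=\max_i\psi(X_i)=0$ almost surely.

Let $K=1/c\geq1$ and $Y_i=K\psi(X_i)$. Given $\mathbf G$, the $Y_i$ are independent, and they have mean at most $1$ by \eqref{eq:mean}. As $\psi$ is nondecreasing, $\max_iY_i=KU\mathbf 1_{\{U>\beta\}}$. We apply Lemma \ref{lem:phi} ii) conditionally on $\mathbf G$ and take expectations:
\[
v_m\geq\E\,\varphi(\max_iY_i)=\frac1K\int_{K\beta}^K\varphi(y)\,dy\geq\frac1K\int_{B_0}^K\varphi(y)\,dy.
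\]
If $K>B_m$, Lemma \ref{lem:phi} shows that the last integral is at least
\[
B_mv_m+(K-B_m)\varphi(B_m)>Kv_m,
\]
a contradiction. Hence $c\geq1/B_m$.
\end{proof}

\begin{thm}\label{thm:main}
Let $n\geq2$. Every regular contest $\F$ satisfies
\[
s_n(\F)\geq\frac1{B_{n-1}}>\frac{10}{11\,n}.
\]
If, in addition, some law in $\F$ has no atom at $0$, then $s_n^*(\F)\geq1/B_{n-1}^*$. For every $n$, each of the bounds $1/B_{n-1}$ and $1/B_{n-1}^*$ is attained by a finite contest satisfying the corresponding hypotheses.
\end{thm}

\begin{proof}
Let $\mathcal E\subset\F$ be a finite $\varepsilon$-net. For Game B, include in it a law with no atom at $0$. Consider the matrix game in which the player chooses from $\mathcal E$ and the coalition from $\mathcal E^m$. By Proposition \ref{prop:reply} and von Neumann's minimax theorem, some mixture $F\in\F$ of the laws of $\mathcal E$ wins with probability at least $1/B_m$ against every element of $\mathcal E^m$. By Lemma \ref{lem:regular}, it wins with probability at least $1/B_m-m\varepsilon$ against every element of $\F^m$. Letting $\varepsilon\to0$ and using Lemma \ref{lem:B} gives the lower bounds.

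To attain them, define for $k=1,\dots,m$
\begin{equation}\label{eq:G}
G_k(x)=\frac{\max(x,B_{k-1})}{B_k},\qquad0\leq x\leq B_k.
\end{equation}
Thus the $k$-th ally either scores $0$ or scores uniformly in $[B_{k-1},B_k]$. By \eqref{eq:B}, his mean score is $(B_k^2-B_{k-1}^2)/(2B_k)=1$. The product of these functions telescopes:
\[
G_1(x)\cdots G_m(x)=\frac{\max(x,B_0)}{B_m},\qquad0\leq x\leq B_m.
\]
Against this profile, a score $x\in\{0\}\cup[B_0,\infty)$ wins with probability at most $x/B_m$. Let $\F$ be the convex hull of $G_1,\dots,G_m$ and $\delta_1$. All its laws have mean $1$ and are carried by $\{0\}\cup[B_0,\infty)$. So none of them wins with probability greater than $1/B_m$.
\end{proof}

From now on, $B_k$ denotes only the sequence with $B_0=0$. The General Lotto game is not regular, but the same ingredients solve it explicitly.

\begin{cor}\label{cor:lotto}
Let $\mathcal L$ be the set of all laws on $[0,\infty)$ of mean at most $1$. Then $s_n(\mathcal L)=1/B_m$. The profile \eqref{eq:G} is optimal for the coalition, and an optimal strategy for the single player is
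\[
F(x)=1-\frac{\varphi(B_m)-\varphi(x)}{B_m\,(\varphi(B_m)-v_m)},\qquad0\leq x\leq B_m.
\]
\end{cor}

\begin{proof}
We have just seen that \eqref{eq:G} holds every law of $\mathcal L$ to $1/B_m$. Let $D$ be the denominator in the formula. By Lemma \ref{lem:phi} i) and \eqref{eq:B},
\[
D=\int_0^{B_m}\bigl(\varphi(B_m)-\varphi(y)\bigr)dy=\int_0^{B_m}y\,\varphi'(y)\,dy=\sum_{k=1}^mp_kB_k\geq\varphi(B_m).
\]
Hence $F(0)\geq0$, and $F$ is a distribution function of mean $1$. Let $M$ be the best score of any coalition, truncated at $B_m$. By Lemma \ref{lem:phi} ii), the player wins with probability at least
\[
\E\,(1-F(M))\geq\frac{\varphi(B_m)-v_m}D=\frac1{B_m}.\qedhere
\]
\end{proof}

\begin{exa}
For $n=2$, we recover the uniform law on $[0,2]$ of Bell and Cover \cite{Bell}. For $n=3$, the least security level of a regular contest is $(\sqrt5-1)/4=0.3090\ldots$. In the extremal contest, one ally scores uniformly in $[0,2]$. The other scores $0$ with probability $(\sqrt5-1)/2$, and otherwise uniformly in $[2,1+\sqrt5]$.
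\end{exa}

\begin{rem}
A player can always switch to a secure strategy. Hence every Nash, correlated or coarse correlated equilibrium of Game A in a regular contest gives each player at least $1/B_{n-1}$. Likewise, in a repeated finite contest, any learning rule with vanishing external regret earns on average at least $1/B_{n-1}-o(1)$. The rivals may differ from each other and may adapt arbitrarily to past rounds.
\end{rem}

\begin{rem}
It is essential that the scores be independent once the laws are chosen. If the allies in the General Lotto game could correlate their scores, one of them, picked at random, could score uniformly in $[0,2m]$ while the rest score $0$. This would hold the single player to $1/(2m)$.
\end{rem}

\section{Coalitions against a Nash equilibrium}

The secure strategies of Theorem \ref{thm:main} need not be equilibrium strategies. We now bound the loss of a player who simply keeps to a symmetric equilibrium of Game A. This is a law $F\in\F$ such that $W(G;F,\dots,F)\leq1/n$ for all $G\in\F$.

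Let $n\geq3$, fix a coalition size $r$ with $2\leq r\leq n-1$, and put $\alpha=(n-r)/(n-1)\in(0,1)$. Define
\begin{equation}\label{eq:w}
w_1=n^{-\alpha},\qquad w_{k+1}=\max_{1\leq y\leq n}\left\{\frac{(y/n)^\alpha}y+\Bigl(1-\frac1y\Bigr)w_k\right\}.
\end{equation}

\begin{lem}\label{lem:w}
The sequence \eqref{eq:w} satisfies
\[
w_{k+1}=w_k+\frac1n\cdot
\begin{cases}
\alpha\bigl((1-\alpha)/w_k\bigr)^{(1-\alpha)/\alpha}&\text{if }w_k\leq1-\alpha,\\[2pt]
1-w_k&\text{if }w_k>1-\alpha.
\end{cases}
\]
Moreover,
\begin{equation}\label{eq:estimate}
\frac{1-w_r}{n-r}\geq\frac1n\left(1-\frac{\frac25+\alpha+\frac12\log(r+1)}{n-1}\right).
\end{equation}
\end{lem}

\begin{proof}
By induction, $n^{-\alpha}\leq w_k\leq w_{k+1}\leq1$. Setting $t=y/n$ in \eqref{eq:w}, we must maximize $(t^\alpha-w_k)/t$ on $[1/n,1]$. On $(0,\infty)$, this function increases up to
\[
t_k=\bigl(w_k/(1-\alpha)\bigr)^{1/\alpha}\geq1/n,
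\]
where its value is $\alpha t_k^{\alpha-1}$, and decreases afterwards. This gives the formula.

Put $z_k=n(1-\alpha)t_k$. In both cases, $w_{k+1}\leq w_k+\alpha t_k^{\alpha-1}/n=w_k(1+\alpha/z_k)$. Therefore
\[
z_k\leq z_{k+1}\leq z_k(1+\alpha/z_k)^{1/\alpha}\leq z_ke^{1/z_k},
\qquad z_1=\Bigl(1+\frac\alpha{1-\alpha}\Bigr)^{(1-\alpha)/\alpha}\in(1,e).
\]
The function $ze^{1/z}$ is increasing on $[1,\infty)$. So $z_k\leq\zeta_k$, where $\zeta_1=e$ and $\zeta_{k+1}=\zeta_ke^{1/\zeta_k}$. We have $\zeta_2=3.927\ldots$ and $\zeta_{k+1}\geq\zeta_k+1$, whence $\zeta_k\geq k+1.9$ for $k\geq2$. For these $k$, using $j!\geq2\cdot3^{j-2}$,
\[
\zeta_{k+1}-\zeta_k-1=\sum_{j\geq2}\frac{\zeta_k^{1-j}}{j!}\leq\frac1{2\zeta_k-2/3}\leq\frac1{2k+3}\leq\frac12\log\frac{k+2}{k+1}.
\]
Summing, we obtain
\[
z_r\leq r+1.93+\tfrac12\log\frac{r+1}3\leq r+\Delta,\qquad\Delta:=\tfrac75+\tfrac12\log(r+1).
\]
Since $t^\alpha\leq1-\alpha+\alpha t$, it follows that
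\[
w_r=(1-\alpha)t_r^\alpha\leq(1-\alpha)^2+\frac{\alpha(r+\Delta)}n.
\]
Using $n\alpha=n-r+\alpha$, this becomes $1-w_r\geq\alpha(n-\alpha-\Delta)/n$. Dividing by $n-r=\alpha(n-1)$ gives \eqref{eq:estimate}.
\end{proof}

\begin{thm}\label{thm:nash}
Let $F$ be a symmetric equilibrium of Game A in any contest, regular or not, and let $2\leq r\leq n-1$. If $r$ players choose arbitrary laws of the contest and the others use $F$, then the probability that one of those $r$ players wins is at most $w_r$. For all such $n$ and $r$, equality occurs in some finite contest.

In particular, the coalition wins with probability at most
\[
\frac rn+\frac{3+\log n}{2n},
\]
and each of the other players wins with probability at least
\[
\frac1n\left(1-\frac{3+\log n}{2(n-1)}\right).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:ties}, we may assume that $F$ and the laws $G_1,\dots,G_r$ of the coalition are atomless. Let $X_i\sim G_i$ be the scores of the coalition, and put $Y_i=nF(X_i)^{n-1}\in[0,n]$. These variables are independent, and $\E Y_i=nW(G_i;F,\dots,F)\leq1$. The coalition wins with probability
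\[
\E\,F(\max_iX_i)^{n-r}=\E\,\bigl(\max_iY_i/n\bigr)^\alpha.
\]
We apply Proposition \ref{prop:max} to the function $(y/n)^\alpha$, with $K=n$. Jensen's inequality gives $V_1=n^{-\alpha}$. Hence $V_r=w_r$, which proves the bound.

For equality, take $F(x)=(x/n)^{1/(n-1)}$ on $[0,n]$, the known equilibrium of the General Lotto game \cite{Myerson,Seel}. It has mean $1$, and the maximum of $n-1$ copies is uniform on $[0,n]$. So no law of mean $1$ wins against those copies with probability above $1/n$. Let $y_1=1$, and let $y_{k+1}$ attain the maximum in \eqref{eq:w}. Then $F$ is a symmetric equilibrium of the contest generated by $F$ and $\tp0{y_1},\dots,\tp0{y_r}$. By \eqref{eq:top} and induction, a coalition using these $r$ two-point laws wins with probability at least $w_r$.

The players who use $F$ share the remaining probability equally. The last two claims therefore follow from \eqref{eq:estimate}, since $\frac25+\alpha+\frac12\log(r+1)\leq\frac12(3+\log n)$.
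\end{proof}

Let $\rho_n=n(1-w_{n-1})$, computed with $r=n-1$, and let $\rho_2=1$. By Theorem \ref{thm:nash}, $\rho_n$ is the worst-case fraction of the fair share guaranteed by a symmetric equilibrium strategy. Table \ref{tab} compares it with the fractions given by Theorem \ref{thm:main}. For instance, $\rho_4=3\,(1-4^{-1/3}-4^{2/3}/27)=0.8301\ldots$.

\begin{table}[ht]
\centering
\caption{Worst-case guaranteed fractions of the share $1/n$, rounded down.}\label{tab}
\small
\begin{tabular}{cccccccccc}
$n$&2&3&4&5&6&7&8&9&10\\\hline
$n/B_{n-1}$&1&0.927&0.911&0.909&0.910&0.913&0.916&0.919&0.922\\\hline
$\rho_n$&1&0.845&0.830&0.834&0.842&0.851&0.859&0.867&0.874\\\hline
$n/B^*_{n-1}$&0.828&0.830&0.842&0.854&0.864&0.873&0.881&0.888&0.894\\\hline
\end{tabular}
\end{table}

\begin{cor}\label{cor:83}
In Game A, a symmetric equilibrium strategy wins with probability at least $0.83/n$, whatever the other players do.
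\end{cor}

\begin{proof}
For $n\leq10$, see Table \ref{tab}. In general, \eqref{eq:estimate} gives
\[
1-\rho_n\leq\frac{\frac25+\frac1m+\frac12\log(m+1)}m.
\]
The right-hand side decreases with $m$, and it equals $0.1698\ldots$ for $m=10$.
\end{proof}

\begin{rem}
The last inequality gives $\rho_n/n\geq1/n-(\log n)/(2n^2)-O(n^{-2})$. By Lemma \ref{lem:B}, equilibrium strategies therefore achieve the best universal guarantee, $1/B_{n-1}$, up to $O(n^{-2})$.
\end{rem}

\section{Showcase Showdown with an arbitrary wheel}

By Lemma \ref{lem:regular}, Theorem \ref{thm:main} applies to every wheel. We now construct wheels which favor the coalition. They approximate a silent shooting contest (see \cite{Sakaguchi}), in which a player may aim at any level $y\geq1$ and succeeds with probability $1/y$.

Let $\eta$ be a player's chance of being declared the winner when all the scores are $0$. Thus $\eta=1/n$ in Game A and $\eta=0$ in Game B. Define
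\begin{equation}\label{eq:C}
C_0=1,\qquad C_k=1+\sqrt{(C_{k-1}-\eta)^2+1-\eta^2}.
\end{equation}
This sequence is strictly increasing, and $C_k\leq B_k^*$, with equality if $\eta=0$.

\begin{lem}\label{lem:C}
For either value of $\eta$, there are laws $G_1,\dots,G_m$ with the following properties.
\begin{itemize}
\item[i)] Each has mean $1$, and consists of an atom at $0$ and a bounded density on a bounded subinterval of $[1,\infty)$.
\item[ii)] Against them, each of the laws $\delta_0$ and $\tp0y$, $y\geq1$, wins with probability at most $1/C_m$.
\end{itemize}
If $\eta=1/n$, then $C_m>n$ for all $n\geq3$, and $C_m=n+\frac12\log n+O(1)$.
\end{lem}

\begin{proof}
Put $x(y)=\eta+(1-\eta)y$, and define $c_k$ by $x(c_k)=C_k$, so that $c_0=1$. Let
\[
G_k(y)=\frac{x(\max(y,c_{k-1}))}{C_k},\qquad0\leq y\leq c_k.
\]
By \eqref{eq:C}, the mean of $G_k$ is
\[
\frac{(C_k-\eta)^2-(C_{k-1}-\eta)^2}{2(1-\eta)C_k}=1.
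\]
The product $H=G_1\cdots G_m$ equals $x(\max(y,1))/C_m$ on $[0,c_m]$. So $\delta_0$ wins with probability $\eta/C_m$, and $\tp0y$ wins with probability
\[
\frac{H(y)}y+\Bigl(1-\frac1y\Bigr)\eta H(0)\leq\frac{\eta+(1-\eta)y+\eta(y-1)}{y\,C_m}=\frac1{C_m}.
\]

Now let $\eta=1/n$ and $m\geq2$. The arithmetic-geometric mean inequality gives $\frac1m\sum_kG_k\geq H^{1/m}$, strictly on $(c_1,c_m)$. Since $1-\eta=m/n$, we get
\begin{align*}
1-\eta&=(1-\eta)\int_0^{c_m}\Bigl(1-\frac1m\sum_kG_k(y)\Bigr)dy\\
&<\int_\eta^{C_m}\left(1-\Bigl(\frac{\max(x,1)}{C_m}\Bigr)^{1/m}\right)dx=\frac{C_m}n-\eta.
\end{align*}
Hence $C_m>n$. Finally, \eqref{eq:C} gives
\[
C_k-C_{k-1}=1-\eta+\frac{1-\eta^2}{C_k+C_{k-1}-1-\eta}\geq1-\frac1n+\frac{1-n^{-2}}{2B_k^*}.
\]
Summing and using Lemma \ref{lem:B}, we obtain $C_m\geq n+\frac12\log n-O(1)$. The reverse estimate follows from $C_m\leq B_m^*$.
\end{proof}

In the next statement, the \emph{security payoff} is the supremum of the expected payoffs that a player can guarantee against all the others.

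\begin{thm}\label{thm:wheel}
Consider the no-information Showcase Showdown with $n\geq2$ players and any wheel on $(0,1]$, with or without a limit on the number of spins.
\begin{itemize}
\item[i)] In Game II.1, the security payoff is at least $1/B_{n-1}^*$. With unlimited spins, its infimum over all wheels is exactly $1/B_{n-1}^*$.
\item[ii)] In Game II.2, the security payoff is at least
\[
-\frac{1-n/B_{n-1}}{n-1}>-\frac1{11(n-1)}.
\]
With unlimited spins, its infimum over all wheels is negative for every $n\geq3$, and equals $-(\log n)/(2n^2)+O(n^{-2})$.
\end{itemize}
\end{thm}

\begin{proof}
Stopping after one spin always gives a positive score. So both lower bounds follow from Lemma \ref{lem:regular} and Theorem \ref{thm:main}.

For an integer $q\geq2$, consider the wheel which gives $1$ with probability $1/q$, and $q^{-2}$ otherwise. We condition on the event that nobody obtains $1$ on the first spin. This preserves the independence of the players, and changes winning probabilities by at most $n/q$.

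After the first spin, obtaining $1$ takes a player over the limit. A strategy therefore amounts to a random choice of the number of spins. Stopping after $j\leq q^2$ spins gives the score $j/q^2$ with probability $1/y_j$, where $y_j=(1-1/q)^{1-j}$, and the score $0$ otherwise. Spinning more than $q^2$ times gives $0$. We relabel the score $j/q^2$ as $y_j$, which preserves the order. The available laws are then the mixtures of $\delta_0$ and the laws $\tp0{y_j}$, $j\leq q^2$.

By Lemma \ref{lem:C} i), $G_k$ is the mixture of the laws $\tp0y$ with respect to the probability measure $y\,dG_k(y)$. We have $y_1=1$, and $y_{q^2}\to\infty$ as $q\to\infty$. So, for large $q$, every $y$ in this mixture can be rounded down to some $y_j\in[(1-1/q)y,y]$. This gives an available law $G_k^{(q)}$. The density of $G_k$ is bounded and has bounded support, so $d(G_k^{(q)},G_k)\to0$.

By Lemmas \ref{lem:regular} and \ref{lem:C} ii), no strategy wins against $G_1^{(q)},\dots,G_m^{(q)}$ with probability above $1/C_m+o(1)$ as $q\to\infty$. For $\eta=0$, this proves i). For $\eta=1/n$, it shows that the infimum of $s_n$ over all wheels lies between $1/B_m$ and $1/C_m$. The security payoff in Game II.2 is $(ns_n-1)/(n-1)$, so ii) follows from Lemmas \ref{lem:B} and \ref{lem:C}.
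\end{proof}

\begin{rem}
In Game II.3 of \cite{Bayon}, one designated player wins if all the scores are $0$. The other players have the same winning probabilities as in Game II.1, so part i) applies to them unchanged.
\end{rem}

\begin{rem}
For the uniform wheel, Theorem \ref{thm:nash} and Corollary \ref{cor:83} apply to the equilibrium threshold $\gamma_n$ of \cite[Section 6.2]{Bayon}. They bound the loss of a player who uses it. We do not claim that the bounds are sharp for that wheel, and we do not determine its exact security payoff.
\end{rem}

\section{Conclusions and future perspectives}

In a regular, constant-sum, symmetric contest with independent scores, a player can keep more than $10/11$ of his fair share against any coalition, and the fraction tends to $1$ as $n$ grows. The worst case is that of the General Lotto game, where the allies divide the range of scores into consecutive intervals and each covers one of them. A symmetric equilibrium strategy gives the same worst-case protection up to $O(n^{-2})$. In Showcase Showdown, wheels with only two values already produce a loss of the largest possible order.

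The following problems remain open.
\begin{enumerate}
\item To find the least security level of a team of several players against the rest of the table. Theorem \ref{thm:nash} gives a lower bound whenever a symmetric equilibrium exists.
\item To find the sharp guarantee when prizes are awarded to several ranks. Proposition \ref{prop:max} would have to be replaced by a result on other order statistics.
\item To determine, for each $n\geq3$, the infimum of $s_n$ over all wheels. We have shown that it lies between $1/B_{n-1}$ and $1/C_{n-1}$, with $\eta=1/n$.
\end{enumerate}

\end{document}
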